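# An Analytic Characterization of Exact Model Minimization in Boolean Factored MDPs with Local Controls

Claude

*Autonomous unpublished manuscript*

## Abstract

The minimum model of a Factored Markov Decision Process (FMDP) depends on numerical coincidences among its probabilities, which the known closed form ignores. We classify these coincidences for *locally controlled* FMDPs, in which each of $n$ conditionally independent Boolean fluents has its own action variable that affects it in every state. For all values of the numerical parameters, the coarsest stable partition is the product of the reward partition with at most $n$ local factors, $n$ parities and $n$ monomials per global action. Refinement reaches it within $2n+1$ rounds. For models given by rational tables, the formula can be computed in deterministic polynomial time when the degree is bounded, and in polynomial time with an NP oracle otherwise. If two fluents may share an action variable, or if an action variable may have no effect in some states, state equivalence is PSPACE-hard even at bounded degree. For multi-valued fluents whose controls have full rank, polynomially many rounds suffice.

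## 1 Introduction

A Factored Markov Decision Process (FMDP) describes exponentially many states by a small number of fluents (Boutilier, Dearden and Goldszmidt 1995). Model minimization seeks the coarsest partition of these states that preserves rewards and transition probabilities (Dean and Givan 1997). In networked and multi-agent problems the actions are factored as well. Each component has its own action variable, so there are also exponentially many joint actions (Sabbadin, Peyrard and Forsell 2012; Qu, Wierman and Li 2022).

Dean, Givan and Kim (1998) and Kim and Dean (2002) extended iterative minimization to factored actions, without a polynomial bound on the running time. Goldsmith and Sloan (2000) showed that, for general structured models, even testing a proposed partition is $\mathrm{coNP}^{\mathrm{PP}}$-complete. Guo and Leong (2010) asked for an analytic relationship between the input model and the output partition. They gave a closed form for the *structural* partition, which disregards numerical coincidences. For the true coarsest partition they obtained a product with one factor per action, but no closed form for the factors.

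In this paper, we give a closed form for the true coarsest partition when every Boolean fluent has its own action variable that affects it in every state. No genericity is assumed. Probabilities may be equal, may be 0 or 1, and may satisfy any algebraic relation. We show that every coincidence involving several fluents is explained by parities and monomials, so that the product over all joint actions collapses to at most $3n$ explicit factors per global action (Theorem 1). Refinement therefore ends within $2n+1$ rounds (Theorem 2), and for tabular models of bounded degree the partition can be computed in polynomial time (Theorem 3). We then show that two slight relaxations of the assumption make the problem PSPACE-hard (Theorem 4). Finally, we obtain a polynomial bound on the rounds for multi-valued fluents with full-rank controls (Theorem 5).

## 2 Preliminaries

States are the elements of $\{0,1\}^n$, and $s^i$ denotes the state $s$ with fluent $i$ flipped. Our notation for partitions follows Guo and Leong (2010).

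**Definition** The *product* $P*P'$ of two partitions is their coarsest common refinement. We write $P'\ge P$ if $P'$ is finer than $P$. For a function $f$ on states, $[f]$ is the partition into the level sets of $f$.

**Definition** An FMDP with local actions consists of:

1. Boolean fluents $1,\dots,n$ and a reward function $R$ on states.
2. A finite set $A_0$ of global actions, or *modes*, and a finite ordered set $A_i$ of local actions for each fluent $i$. Every tuple $a=(m,a_1,\dots,a_n)\in A_0\times A_1\times\dots\times A_n$ is a joint action.
3. For each fluent $i$, the probability $p_i(s,m,a_i)$ that it is true at the next step. The next values of the fluents are independent given the state and the joint action.

Only the level sets of $R$ will matter, so $R$ may be vector-valued. This covers rewards that are sums of terms each involving the mode and one local action. It suffices to list, for each mode, the reward under one reference choice of local actions and under all single deviations from it.

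**Definition** The *response* of fluent $i$ in state $s$ and mode $m$ is the vector
$$p_{i,m}(s)=\big(p_i(s,m,a_i)\big)_{a_i\in A_i}.$$
The FMDP is *locally controlled* if no response is a constant vector.

For example, a network of machines is locally controlled if rebooting a machine always changes its probability of being up. The effect may be arbitrarily small, and its size and direction may depend on the state.

**Definition** For a set $B$ of states, let
$$g_B(z)=\sum_{s\in B}\prod_i z_i^{s_i}(1-z_i)^{1-s_i}.$$
This is the multilinear extension (Owen 1972) of the indicator of $B$. The probability of moving from $s$ into $B$ under $a$ is
$$T_a(s,B)=g_B\big(p_1(s,m,a_1),\dots,p_n(s,m,a_n)\big).$$

We will repeatedly use the fact that a multilinear polynomial is zero if it vanishes on a grid with at least two points in each coordinate.

## 3 The Minimization Problem and Earlier Solutions

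**Definition** For a partition $P$, the partition $\mathit{refine}(P)$ puts $s$ and $s'$ together exactly when $R(s)=R(s')$ and $T_a(s,B)=T_a(s',B)$ for all joint actions $a$ and all $B\in P$. We call $P$ *stable* if $P\ge \mathit{refine}(P)$.

Let $P_0=[R]$ and $P_{t+1}=\mathit{refine}(P_t)$. Since $\mathit{refine}$ is monotone, $P_0\le P_1\le\cdots$, and every stable partition is finer than every $P_t$. The sequence therefore ends at the coarsest stable partition $P_C$, which satisfies $P_C=\mathit{refine}(P_C)$ (Givan, Dean and Greig 2003). The minimization problem is to find $P_C$. Each application of $\mathit{refine}$ is called a *round*.

The structural formula of Guo and Leong (2010) first discards the fluents that cannot influence the reward, and then multiplies the remaining input partitions. The result is stable, but it can have exponentially more blocks than $P_C$. For $P_C$ itself they show that $P_C=[R]*\prod_a P_a$, where $P_a$ is some coarsening of the product of the input partitions of action $a$. Their algorithm finds these factors by iteration, with a cost bound linear in $|P_C|$ and quadratic in the number of actions. In our setting both quantities can be exponential in $n$.

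## 4 Analytic Characterization of the Coarsest Partition

We attach two vector spaces to a partition $P$. They will turn out to contain all the information about $P$ that the next round uses.

**Definition** $P$ *mentions* fluent $i$ if $s$ and $s^i$ lie in different blocks for some $s$. Let $X(P)$ be the set of mentioned fluents. A vector $h\in\mathbb F_2^n$ is a *period* of $P$ if $s$ and $s\oplus h$ lie in the same block for every $s$. The periods form a subspace $H(P)$.

**Definition** A *balance* of $P$ is a vector $r=(r_i(0),r_i(1))_{i\le n}\in\mathbb R^{2n}$ such that
$$\sum_{i\,:\,s^i\in B} r_i(s_i)=0\qquad\text{for every state } s \text{ and every block } B\not\ni s. \tag{1}$$
The balances form a subspace $W(P)$. We define $\tau(r)\in\mathbb R^n$ by $\tau_i(r)=r_i(0)+r_i(1)$.

Intuitively, a balance assigns a signed rate to each possible flip, so that the net flow from any state into any other block is zero.

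**Definition** The *data* of $P$ are:

1. The set $X=X(P)$.
2. A basis $\mathcal S$ of $H(P)^\perp$, whose members we regard as sets of fluents.
3. A basis $\mathcal L$ of $\tau(W(P))^\perp$ consisting of integer vectors.
4. For each $i\in X$, a *center* $c_i$. It equals $r_i(0)/\tau_i(r)$ for any balance with $\tau_i(r)\ne0$, and $1/2$ if there is no such balance.

An integer basis exists because (1) has integer coefficients. Lemma 3 will show that $c_i$ does not depend on the balance chosen. A fluent lies outside $X$ exactly when its unit vector is a period, and its rates then do not occur in (1). Hence $H(P)$ determines $X$, and all members of $\mathcal S$ and $\mathcal L$ are supported on $X$.

**Definition** For $i\in X$, subtract $c_i$ from every entry of the response $p_{i,m}(s)$. In a locally controlled FMDP the result is nonzero. Its first nonzero entry is the *scale* $\beta_{i,m}(s)$, and the *shape* is
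$$\sigma_{i,m}(s)=\frac{p_{i,m}(s)-c_i}{\beta_{i,m}(s)}.$$

**Theorem 1** *In a locally controlled FMDP, every partition $P$ satisfies*
$$\mathit{refine}(P)=[R]*\prod_{m\in A_0}\left(\prod_{i\in X}[\sigma_{i,m}]*\prod_{S\in\mathcal S}\Big[\prod_{i\in S}\operatorname{sgn}\beta_{i,m}\Big]*\prod_{\ell\in\mathcal L}\Big[\prod_{i\in X}|\beta_{i,m}|^{\ell_i}\Big]\right), \tag{2}$$
*where the right side uses the data of $P$. In particular, $P_C$ has this form, with at most $3n$ factors per mode.*

We prove the theorem through four lemmas. Fix $P$. The polynomials $g_B$, $B\in P$, involve only variables in $X$, so we regard them as functions on $\mathbb R^X$. Vectors indexed by $X$ are extended by zero when compared with $H=H(P)$ or with $\tau(W)$, where $W=W(P)$.

**Definition** Let $G$ be the group of maps $\phi(z)=(\phi_i(z_i))_{i\in X}$, with each $\phi_i$ an invertible affine map of $\mathbb R$, such that $g_B\circ\phi=g_B$ for all $B\in P$.

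These maps need not send states to states, or even preserve the unit cube. Nevertheless, they account for every coincidence.

**Lemma 1** *Let $u_i,v_i\in\mathbb R^{A_i}$ be nonconstant for $i\in X$. The equalities*
$$g_B\big((u_i(a_i))_{i}\big)=g_B\big((v_i(a_i))_{i}\big)$$
*hold for all $B\in P$ and all local actions if and only if some $\phi\in G$ has $v_i=\phi_i\circ u_i$ for all $i\in X$.*

**Proof** Sufficiency is immediate. For necessity, fix $i\in X$ and choose $B$ with $\partial_i g_B\ne0$. This multilinear polynomial is nonzero somewhere on the grid $\prod_{j\ne i}v_j(A_j)$. Fix the corresponding actions $a_j$. The assumed equality then reads
$$\lambda u_i(a_i)+\mu=\lambda' v_i(a_i)+\mu'\qquad\text{for all } a_i,$$
with $\lambda'\ne0$. Thus $v_i=\phi_i\circ u_i$ for an affine map $\phi_i$, which is invertible because $v_i$ is nonconstant.

Do this for every $i$. Each $g_B\circ\phi-g_B$ is multilinear and vanishes on the grid $\prod_i u_i(A_i)$, so it is zero. ∎

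To determine $G$, we use the fact that each $g_B$ is Boolean on states. For $J\subseteq X$, a *$J$-face* of the cube is obtained by fixing Boolean values for the coordinates outside $J$. Its *interior* points have all coordinates in $J$ strictly between 0 and 1. We need the following observation.

**(F)** *If every $J$-face has an interior point at which all the $g_B$ take Boolean values, then $J$ is empty.*

Indeed, the value of $g_B$ at an interior point is an average, with positive weights, of its values at the vertices of the face. So each $g_B$ is constant on each $J$-face, and no fluent of $J$ is mentioned.

**Lemma 2** *There is a point $o\in\mathbb R^X$ fixed by every element of $G$.*

**Proof** We first show that $G$ contains no nontrivial translation. Suppose $z\mapsto z+v$ is in $G$, and let $J$ be the support of $v$. For each $z$, the polynomial $\lambda\mapsto g_B(z+\lambda v)$ is periodic, hence constant. In any $J$-face, take the vertex $s$ with $s_j=0$ where $v_j>0$ and $s_j=1$ where $v_j<0$. For small $\lambda>0$ the point $s+\lambda v$ is interior, and $g_B(s+\lambda v)=g_B(s)$ is Boolean. By (F), $v=0$.

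Next we show that no single component of an element $\phi\in G$ is a nontrivial translation, using the standard Jordan decomposition argument. Write $\phi=\psi\circ\theta$. Here $\theta$ agrees with $\phi$ on the coordinates of slope 1, $\psi$ agrees with $\phi$ on the others, and each is the identity elsewhere.

On multilinear polynomials, composition with $\psi$ is a diagonalizable operator $E$, since the monomials centered at a fixed point of $\psi$ are eigenvectors. Composition with $\theta$ is an operator $U$ whose only eigenvalue is 1, since $U-I$ lowers degree. The two operators commute.

Let $g=g_B$, so that $EUg=g$, and split $g=\sum_\lambda g_\lambda$ along the eigenspaces of $E$. These spaces are preserved by $U$, so $\lambda Ug_\lambda=g_\lambda$. This forces $g_\lambda=0$ for $\lambda\ne1$, and then $Ug=g$. Hence $\theta\in G$, and $\theta$ is the identity by the first paragraph.

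Let $G_i$ be the group of $i$-th components of elements of $G$. Commutators of affine maps of the line are translations, so $G_i$ is abelian. If $G_i$ has a nonidentity element, that element has exactly one fixed point $o_i$, which every commuting map must also fix. If $G_i$ is trivial, take $o_i=1/2$. ∎

Every element of $G$ therefore has the form $\phi_i(z_i)=o_i+\alpha_i(z_i-o_i)$, and we identify it with its vector of slopes $\alpha$. Expand the $g_B$ in the monomials $\prod_{i\in S}(z_i-o_i)$, and let $\mathcal T$ be the family of sets $S$ that occur. Then
$$G=\Big\{\alpha\in(\mathbb R\setminus\{0\})^X:\ \prod_{i\in S}\alpha_i=1\text{ for all }S\in\mathcal T\Big\}. \tag{3}$$
Consequently $\alpha\in G$ if and only if both $|\alpha|$ and $\operatorname{sgn}\alpha$, taken coordinatewise, are in $G$. The next two lemmas identify these parts with balances and periods.

**Lemma 3** *For $w\in\mathbb R^X$, the vector $(e^{w_i})_i$ is in $G$ if and only if $w\in\tau(W)$. Every $r\in W$ satisfies $r_i(0)=o_i\tau_i(r)$ for all $i\in X$.*

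**Proof** For $r\in\mathbb R^{2n}$, define
$$\Lambda_r g=\sum_{i\in X}\big(r_i(0)-\tau_i(r)z_i\big)\,\partial_i g.$$
If $g$ is multilinear then so is $\Lambda_r g$, and at a state $s$,
$$\Lambda_r g(s)=\sum_i r_i(s_i)\big(g(s^i)-g(s)\big).$$
For $g=g_B$ and $s\notin B$, this is the left side of (1). Since $\sum_B g_B=1$, the value for the block containing $s$ is minus the sum of the other values. So $r\in W$ exactly when $\Lambda_r g_B=0$ for all $B$.

Let $r\in W$. Every $g_B$ is constant along the solutions of $\dot z_i=r_i(0)-\tau_i(r)z_i$. The flow at time $t$ is a coordinatewise affine map with slopes $e^{-t\tau_i(r)}$, so it belongs to $G$. It fixes $o$ for all $t$, which gives $r_i(0)=o_i\tau_i(r)$. Taking $t=-1$ gives $(e^{\tau_i(r)})_{i\in X}\in G$.

Conversely, suppose $(e^{w_i})_i\in G$. Put $r_i(0)=w_io_i$ and $r_i(1)=w_i(1-o_i)$ on $X$, and zero elsewhere, so that $\tau(r)=w$. The operator $\Lambda_r$ multiplies $\prod_{i\in S}(z_i-o_i)$ by $-\sum_{i\in S}w_i$. By (3), this is zero for $S\in\mathcal T$. Thus $r\in W$. ∎

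The centers are therefore well defined: $c_i=o_i$ if some balance has $\tau_i(r)\neq0$, and $c_i=1/2$ otherwise.

**Lemma 4** *Let $I\subseteq X$, and let $\varepsilon$ equal $-1$ on $I$ and $1$ elsewhere. The indicator vector $1_I$ is a period if and only if $\varepsilon\in G$ and $0<o_i<1$ for all $i\in I$. In that case $o_i=c_i=1/2$ for all $i\in I$.*

**Proof** If $1_I$ is a period, the map replacing $z_i$ by $1-z_i$ for $i\in I$ preserves each $g_B$ on states, and hence everywhere. So it lies in $G$. Its slopes are $\varepsilon$, and it forces $o_i=1/2$ on $I$. Then $c_i=1/2$ on $I$ as well.

Conversely, suppose $\varepsilon\in G$ and $0<o_i<1$ on $I$. The corresponding map $\phi$ replaces $z_i$ by $2o_i-z_i$ for $i\in I$. Let $J=\{i\in I:o_i\ne1/2\}$, and consider any $J$-face. For $j\in J$, let $s_j$ be whichever of 0 and 1 is nearer to $o_j$, so that $0<2o_j-s_j<1$. On each remaining coordinate $\phi$ permutes $\{0,1\}$. We can therefore complete $s$ to a vertex for which $\phi(s)$ is interior to the given face.

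Since $g_B(\phi(s))=g_B(s)$ is Boolean, (F) shows that $J$ is empty. So $\phi$ flips exactly the fluents in $I$, and $1_I$ is a period. ∎

**Proof of Theorem 1** Fix a mode $m$ and states $s,s'$, with responses $u_i=p_{i,m}(s)$ and $v_i=p_{i,m}(s')$. We claim that $s$ and $s'$ have the same transition probabilities into the blocks of $P$, under all joint actions with mode $m$, if and only if there are nonzero reals $\alpha_i$, $i\in X$, such that:

1. $v_i-c_i=\alpha_i(u_i-c_i)$ for all $i\in X$.
2. The indicator of $\{i:\alpha_i<0\}$ lies in $H$.
3. $(\log|\alpha_i|)_i\in\tau(W)$.

Observe first that, given conditions 2 and 3, we may interchange $c_i$ and $o_i$ in condition 1. They are equal if $|\alpha_i|\ne1$ by Lemma 3, and if $\alpha_i=-1$ by Lemma 4. If $\alpha_i=1$, the center cancels.

Suppose the transition probabilities agree. By Lemmas 1 and 2, there is $\alpha\in G$ with $v_i-o_i=\alpha_i(u_i-o_i)$. By (3), $|\alpha|$ and $\operatorname{sgn}\alpha$ lie in $G$, so Lemma 3 gives condition 3. If $\alpha_i<0$, then for every local action,
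$$o_i=\frac{v_i(a_i)+|\alpha_i|\,u_i(a_i)}{1+|\alpha_i|}.$$
All entries of $u_i$ and $v_i$ lie in $[0,1]$. Being nonconstant, $u_i$ has an entry above 0 and an entry below 1. Hence $0<o_i<1$, and Lemma 4 gives condition 2. Condition 1 follows from the observation.

Conversely, conditions 2 and 3 give $\alpha\in G$ by Lemmas 3 and 4. By condition 1 and the observation, this element carries each $u_i$ to $v_i$. Lemma 1 completes the proof of the claim.

Finally, condition 1 says that the shapes at $s$ and $s'$ agree and that $\alpha_i=\beta_{i,m}(s')/\beta_{i,m}(s)$. Condition 2 then says that the products of signs over each $S\in\mathcal S$ agree. Condition 3 says that the monomials for each $\ell\in\mathcal L$ agree. Combining all modes with the reward gives (2). ∎

The formula also limits how long refinement can continue.

**Theorem 2** *In a locally controlled FMDP with $n$ Boolean fluents, $P_C=P_{2n+1}$.*

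**Proof** If $P'\ge P$, then $H(P')\subseteq H(P)$. Also $W(P')\subseteq W(P)$, since each equation (1) for $P$ is a sum of such equations for $P'$. The integer $\dim H(P_t)+\dim\tau(W(P_t))$ is thus nonincreasing and lies between 0 and $2n$. For some $t\le2n$, both spaces are the same for $P_t$ and $P_{t+1}$.

These two partitions then have the same $X$, and we may use the same $\mathcal S$ and $\mathcal L$. They also have the same centers. If $\tau_i$ vanishes on both balance spaces, both centers are $1/2$. Otherwise some $r\in W(P_{t+1})\subseteq W(P_t)$ has $\tau_i(r)\neq0$ and determines both. By Theorem 1, $P_{t+1}=P_{t+2}$. ∎

The bound has the right order. The shift register with $s_i'=s_{i+1}\oplus a_i$ for $i<n$, $s_n'=a_n$ and reward $s_1$ needs $n-1$ rounds.

For a common type of reward, the data can be read off directly.

**Corollary 1** *If a locally controlled FMDP has reward $R(s)=\sum_i\lambda_is_i$ with every $\lambda_i\ne0$, then*
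$$P_C=[R]*\prod_{m,i}[p_{i,m}].$$

**Proof** A period $h$ of $P_C$ satisfies $\sum_{i:h_i=1}\lambda_i(1-2s_i)=0$ for all $s$, so $h=0$. The polynomial $R$ is a linear combination of the $g_B$, $B\in P_C$. Hence every balance satisfies
$$0=\Lambda_rR=\sum_i\lambda_i\big(r_i(0)-\tau_i(r)z_i\big),$$
so $\tau(r)=0$. We may take $\mathcal S$ and $\mathcal L$ to consist of the unit vectors. The factors of (2) then record exactly the responses. ∎

## 5 An Efficient Minimization Algorithm

Theorem 1 allows us to carry out refinement on the spaces $H$ and $W$, without listing states, blocks or joint actions.

**Definition** An FMDP $M$ is *tabular* if each $p_i$ is an explicit rational table over a set of fluents, its *scope*, together with $m$ and $a_i$, and $R$ is a sum of explicit rational tables with their own scopes. Let $|M|$ be the length of this description. Let $N(i)$ consist of $i$ and all fluents that share a scope with it. The *degree* of $M$ is $d=\max_i|N(i)|$.

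For example, if every scope is contained in a closed neighborhood of a graph with maximum degree $k$, then $d\le k^2+1$. The treewidth may be arbitrarily large.

**Definition** A *label* for $P$ is a function $\Phi:\{0,1\}^n\to\mathbb Q^k\times\mathbb F_2^{k'}$, given as a sum of tables over the scopes of $M$, such that $P=[\Phi]$.

Given a label, we can decide whether two states share a block by evaluating it twice.

**Theorem 3** *For a tabular, locally controlled FMDP $M$ of degree $d$, formula (2) and a label for $P_C$ can be computed deterministically in time polynomial in $|M|$ and $2^d$. With an NP oracle, they can be computed in time polynomial in $|M|$ alone.*

The theorem follows once we can pass from the two spaces to a label and back.

**Lemma 5** *Given $H(P)$ and $W(P)$ in reduced echelon form, the data of $P$ and a label for $\mathit{refine}(P)$ can be computed in time bounded by a polynomial in $|M|$ that does not depend on $P$.*

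**Proof** By (1), $W(P)$ is the kernel of a 0/1 matrix with $2n$ columns, of which at most $2n$ rows are needed. By Cramer's rule, its reduced echelon basis has size polynomial in $n$, whatever $P$ is. Linear algebra gives the data. We can then tabulate each shape and scale over the scope of $p_i$.

The reward supplies the first coordinates of the label. For each pair $(i,m)$, number the distinct shapes and use the number as a rational coordinate. Each product of signs becomes a coordinate in $\mathbb F_2$, namely $\sum_{i\in S}\mathbf 1(\beta_{i,m}<0)$.

The monomials may have large exponents, so we do not evaluate them. Instead we use factor refinement (Bach, Driscoll and Shallit 1993). Given a list of positive integers, it finds in polynomial time pairwise coprime integers $b_1,\dots,b_e>1$ and expresses each listed integer as a product of their powers. Apply it to the numerators and denominators of the absolute values of all scales, obtaining
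$$|\beta_{i,m}(s)|=\prod_j b_j^{\nu_{i,m,j}(s)}$$
with integer exponents. The $b_j$ are multiplicatively independent. The monomial for $\ell$ therefore has the same level sets as the $e$ coordinates $\sum_i\ell_i\,\nu_{i,m,j}(s)$, each of which is a sum of tables. ∎

**Lemma 6** *Given a label for $P$, the space $H(P)$ can be computed in polynomial time. The space $W(P)$ can be computed in time polynomial in $2^d$ and the input size, or in polynomial time with an NP oracle.*

**Proof** A vector is a period of $P$ exactly when it leaves every coordinate $f$ of $\Phi$ invariant. We treat the coordinates separately and intersect the resulting spaces.

If $f$ is rational, compute its Fourier expansion $\sum_S\hat f(S)(-1)^{\sum_{i\in S}s_i}$ table by table. Only subsets of scopes occur. The periods of $f$ are the vectors orthogonal over $\mathbb F_2$ to every $S$ with $\hat f(S)\ne0$.

If $f$ takes values in $\mathbb F_2$, put $D_hf(s)=f(s\oplus h)+f(s)$. This is again a sum of tables over the same scopes, so its multilinear expansion can be computed in polynomial time. Let $H_j$ be the set of $h$ for which $D_hf$ has no monomial of degree $j$ or more. Then $H_{n+1}=\mathbb F_2^n$, and $H_0$ is the space of periods. We have
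$$D_{h\oplus h'}f=D_hf+D_{h'}f+D_{h'}D_hf.$$
For $h,h'\in H_{j+1}$, the last term has no monomial of degree $j$ or more, because $D_{h'}$ lowers degree. Thus $H_{j+1}$ is a subspace on which the degree-$j$ part of $D_hf$ is linear in $h$. The kernel of this linear map is $H_j$. Evaluating the map on a basis of $H_{j+1}$ yields a basis of $H_j$, and $n+1$ such steps yield $H_0$.

For the balances, let $\Delta_i(s)=\Phi(s^i)-\Phi(s)$. This depends only on the fluents in $N(i)$. System (1) says that for each nonzero value $\delta$, the function
$$s\longmapsto\sum_i r_i(s_i)\,\mathbf 1\big(\Delta_i(s)=\delta\big)$$
is identically zero. At most $n2^d$ values $\delta$ occur. The $i$-th summand is a real multilinear polynomial in the variables of $N(i)$, with coefficients linear in $r$. Setting every coefficient of every sum to zero gives at most $n^24^d$ linear equations that define $W(P)$.

With an NP oracle, begin instead with the candidate space $\mathbb R^{2n}$. For each vector $r$ in its reduced echelon basis, search for $s$ and $j$ such that
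$$\Delta_j(s)\ne0\qquad\text{and}\qquad\sum_{i:\,\Delta_i(s)=\Delta_j(s)}r_i(s_i)\ne0.$$
If there is a witness, impose the violated equation and repeat. The dimension falls each time, so after at most $2n$ repetitions the candidate is $W(P)$. ∎

Two earlier ideas are related to this lemma. Descending through the degrees is used in testing polynomials for equivalence under shifts (Dvir, Oliveira and Shpilka 2014). Finding the continuous symmetries of a polynomial by solving a linear system is used by Kayal (2012).

**Algorithm 1** Minimization under local control

```
Φ ← R
repeat 2n + 1 times
    H ← the periods of [Φ]                          (Lemma 6)
    W ← the balances of [Φ]                         (Lemma 6)
    Φ ← a label for (2), built from H and W         (Lemma 5)
end repeat
return Φ and the data last used
```

**Proof of Theorem 3** By Theorem 1, after $t$ iterations $\Phi$ is a label for $P_t$. By Theorem 2, the output describes $P_C$. Each label is built afresh from the input tables and the reduced echelon bases, so the size bound of Lemma 5 holds in every iteration. Lemmas 5 and 6 give the running times. ∎

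We illustrate the two kinds of nonlocal factor with examples.

*Monomials.* A service runs on $k\ge2$ servers. Server $i$ has fluents $x_i$ (it is up) and $y_i$ (it is hot). The reward is 1 if some server is up and 0 otherwise. A rebooted server is certainly up at the next step. A server left alone is down at the next step with probability $f_i=0.1\,\kappa_i^{y_i}$, where $1<\kappa_i\le10$. The next value of $y_i$ depends only on the setting of its fan.

For $P_0$, system (1) involves only the rates of the $x_i$. It reads $r_i(1)=0$ and $\sum_i r_i(0)=0$. All centers are therefore 1, and the only exponent vector is $(1,\dots,1)$. The scales are $-f_i$, while the shapes and signs are constant. Formula (2) gives
$$P_1=[R]*\Big[\prod_i\kappa_i^{y_i}\Big].$$
This partition is stable. The next reward is 0 with probability $\prod_i f_i$ if no server is rebooted, and with probability 0 otherwise. The next temperatures are independent of both this event and the current state.

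With $\kappa=(2,3,6)$, having only servers 1 and 2 hot is thus equivalent to having only server 3 hot. No permutation of the servers explains this merge. With all $\kappa_i$ equal, $P_C$ has $2(k+1)$ blocks, whereas the structural formula gives $2^{k+1}$.

*Parities.* Place $n$ fluents on a complete binary tree, with the root as the reward. Each internal fluent becomes the exclusive or of its two children and its own action bit. Each leaf becomes its action bit. The degree is $d=2$.

Up to a function of the actions, the reward at time $t$ is the initial parity of level $t$, and it is independent of the initial state once $t$ exceeds the depth. So $P_C$ is the product of the level parities and has $n+1$ blocks. The structural formula gives at least $2^{(n+1)/2}$. Moreover, no block of $P_C$ contains two adjacent states, so each needs $2^n/(n+1)$ terms in disjunctive normal form. Any algorithm that writes blocks in that form takes exponential time here, while Algorithm 1 takes polynomial time.

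## 6 The Scope of the Characterization

Local control requires that action variables are not shared and that they always have an effect. Neither requirement can be dropped.

**Theorem 4** *Deciding whether two states share a block of $P_C$ is PSPACE-hard, and refinement may need $2^{\Omega(n)}$ rounds, for deterministic tabular FMDPs of bounded degree in each of the following classes:*

1. *Each fluent is affected by its action variable in every state, but each action variable is shared by two fluents.*
2. *Each fluent has its own action variable, which affects it except in states where the fluent is certain to become false.*

**Proof** We use a standard propositional simulation of bounded space, as in Bylander (1994). Fix a deterministic one-tape machine that decides a PSPACE-complete language in linear space and repeats its halting configuration forever. Write a configuration as a word in which one letter also carries the head and control state. Each letter of the next configuration is determined by the letters at the same and adjacent positions.

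Introduce one bit for each pair of a position and a letter. Define $f$ by making such a bit true when some choice of one true bit at each of those positions yields its letter. Then $f$ is monotone, has bounded degree, satisfies $f(0)=0$, and maps the code of a configuration to the code of its successor. Let $R$ count the true bits that carry the accepting state, and let $u$ encode the initial configuration.

For class 1, use two copies $x,y$ of the bits, with reward $R(x\oplus y)$ and transitions
$$x_i'=a_i,\qquad y_i'=a_i\oplus f_i(x\oplus y).$$
Then $x\oplus y$ evolves by $f$ under all actions. We compare the states $(u,0)$ and $(0,0)$.

For class 2, use $x_i'=a_i\wedge f_i(x)$, and compare $u$ with $0$. By monotonicity, the state reached from $u$ at time $t$ is at most $f^t(u)$, with equality when all action bits are 1.

In a deterministic model, two states share a block of $P_t$ exactly when they produce the same rewards at times $0,\dots,t$ under every action sequence. In both constructions the zero state always produces reward 0. The two states therefore share a block of $P_t$ exactly when the machine has not accepted within $t$ steps. This proves hardness, since PSPACE is closed under complement. A machine that runs a binary counter before accepting gives the bound on rounds. ∎

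The polynomial bound on rounds, on the other hand, does not depend on the fluents being Boolean. Let fluent $i$ take values in a set $Q_i$ of size at most $q$. Its response is now the $A_i\times Q_i$ matrix whose rows are its next-value distributions. We say that the controls have *full rank* if every response has linearly independent columns. For Boolean fluents, this is exactly local control.

**Theorem 5** *For $n\ge2$ conditionally independent fluents with at most $q$ values each and full-rank controls, refinement reaches $P_C$ within $O(n^3q^5\log n)$ rounds.*

**Proof** Let $\mathcal F\subseteq\bigotimes_i\mathbb C^{Q_i}$ be the space of functions constant on the blocks of $P$. Let $V_i\subseteq\mathbb C^{Q_i}$ be spanned by the *slices* of these functions, obtained by fixing all fluents other than $i$. Then $\mathcal F\subseteq\bigotimes_iV_i$. Let $\Gamma$ be the group of tuples $(C_i)\in\prod_i GL(V_i)$ for which $\bigotimes_iC_i$ fixes every element of $\mathcal F$.

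Suppose two states have responses $K_i$ and $K_i'$ in some mode. Their transition probabilities into the blocks agree in this mode exactly when
$$\Big(\bigotimes_iK_i\Big)g=\Big(\bigotimes_iK_i'\Big)g\qquad\text{for all }g\in\mathcal F. \tag{4}$$
Assume (4). Apply a left inverse of $K_j'$ in every coordinate $j\ne i$, and then fix the values of those coordinates. The right side becomes $K_i'$ applied to an arbitrary slice of $g$, while the left side lies in $K_iV_i$. Hence $K_i'V_i\subseteq K_iV_i$.

By injectivity, $K_i'=K_iC_i$ on $V_i$ for some $C_i\in GL(V_i)$. Since $\bigotimes_iK_i$ is injective, (4) gives $(C_i)\in\Gamma$. Conversely, the existence of such a tuple implies (4). So $\mathit{refine}(P)$ depends on $P$ only through $(V_i)_i$ and $\Gamma$. If these agree for $P_t$ and $P_{t+1}$, then $P_{t+1}=P_C$.

Along the sequence $P_t$ the spaces $V_i$ can only grow, so their tuple takes at most $nq$ values. While it is unchanged, the groups $\Gamma$ form a decreasing chain of algebraic groups. Each is a Zariski-open part of a subset of $\mathbb C^D$, with $D\le nq^2$, defined by equations of degree at most $n$. By the Bézout inequality, a subset of $\mathbb C^D$ defined by any number of such equations has at most $n^D$ irreducible components (Heintz and Schnorr 1980).

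A proper closed subgroup either has smaller dimension, or has the same identity component and at most half as many components. A strictly decreasing chain of these groups thus has at most $(D+1)(D\log_2n+1)$ members. Multiplying by $nq$ gives the bound. ∎

## 7 Discussion and Conclusion

For locally controlled FMDPs with Boolean fluents, we have expressed the true coarsest partition analytically, for all numerical parameters. The structural formula of Guo and Leong (2010) needs one piece of global information, the set of relevant fluents, which is found by graph search. The exact formula needs two vector spaces, the periods and the balances, which are found by linear algebra. For tabular models of bounded degree, this gives exact minimization in polynomial time, even when the states, joint actions and blocks are all exponentially numerous.

The results have several limitations. Algorithm 1 returns a formula for the partition, and does not list the blocks or build the transition matrix of the reduced model. Domains with uncontrolled fluents, such as COFFEE (Boutilier, Dearden and Goldszmidt 1995), lie outside the class. We compare states under identical actions, so the state-action equivalence of Ravindran and Barto (2002) is not covered, nor is approximate stability. We leave open whether the NP oracle can be removed at unbounded degree, and whether Theorem 3 extends to multi-valued fluents with full-rank controls.
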